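# Certifying That a ReLU Network Has More Than K Linear Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding whether a ReLU network has more than $K$ linear regions is known to be NP-hard. We ask how the difficulty depends on the constant $K$. Assuming that the polynomial hierarchy does not collapse, we prove that the problem is in NP exactly when $K\le5$. Beyond that it climbs the Boolean hierarchy. Its level is $K/2-\Theta(\log K)$, and we determine it to within 2 in terms of a purely geometric quantity. For any fixed number of hidden layers, in contrast, the problem is in NP for every $K$. The reason is that a deep network can hide a thin passage which *lowers* its number of regions.

## 1 Introduction

A network with the activation $\max(x,0)$ computes a continuous piecewise linear function $f$. We call an affine function a *piece* of $f$ if it agrees with $f$ on a nonempty open set. A piece may be used in several separate places, each of which is a *linear region*. The number of regions is a standard measure of complexity [Montúfar *et al.*, 2014; Serra *et al.*, 2018].

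Let $\mathrm{REG}_K$ be the problem of deciding whether a given network has more than $K$ linear regions. It is NP-hard for every $K\ge1$ by [Wang, 2022, Theorem 3.2]. Remark 3.3 of that paper observes that distinct pieces are easy to certify, and leaves membership in NP open because different regions can share a piece. The closest later work is [Stargalla *et al.*, 2025]. It proves NP-hardness with two hidden layers, #P-hardness of exact counting, and polynomial-space bounds for some notions of region. To our knowledge, no earlier result separates the complexity of one constant $K$ from that of another. We therefore ask the following.

**Question 1:** *For which constants $K$ does a network with more than $K$ linear regions always have a short proof of this fact? For the other $K$, how many calls to a SAT solver are needed to decide it?*

Input dimension 1 is an easy case. Here it suffices to exhibit $K+1$ points, in increasing order, such that consecutive points use different pieces. Whatever happens between the points can only add regions. In higher dimension, an unseen part of the function can join regions that appear to be separate, and another unseen part can separate them again.

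The Boolean hierarchy [Cai *et al.*, 1988] measures such changes of mind. A language is in $\mathrm{BH}_m$ if there are NP languages $L_1\supseteq\dots\supseteq L_m$ such that it consists of the inputs lying in an odd number of the $L_i$. Its *level* is the least such $m\ge1$, so level 1 is NP. Up to an additive 1, the level is the number of non-adaptive SAT calls needed to decide the language in polynomial time [Köbler *et al.*, 1987].

**Theorem 1.1.** *Suppose that the polynomial hierarchy does not collapse. Then $\mathrm{REG}_K$ is in NP if and only if $K\le5$. Its level is $K/2-\Theta(\log K)$, and every odd number is the level for some $K$. For networks with a fixed number of hidden layers, $\mathrm{REG}_K$ is in NP for all $K$.*

Here regions are formed by the merging rule of the algorithm in [Wang, 2022]: closed full-dimensional activation regions are merged when they meet and have the same value. The complete version, Theorem 2.1, also covers the two other notions of connected region in the literature. For those we obtain the same asymptotic level and the same result at fixed depth, but not the exact threshold.

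Section 3 describes the algorithm behind the upper bounds, and Section 4 the networks behind the lower bounds. The proofs are in the appendix. Throughout, a network has one output, $M$ inputs, rational parameters written in binary, and encoding length $n$. Polynomial bounds may depend on $K$.

## 2 Estimation of the Level

For a piece $\ell$ of $f$, let $U_\ell$ be the interior of $\{f=\ell\}$. Let $p(f)$ be the number of pieces. Summing over all pieces, we define three counts.

- $R(f)$ counts the components of the closures $\overline{U_\ell}$. This is the count in Theorem 1.1.
- $R^o(f)$ counts the components of the sets $U_\ell$.
- $R^c(f)$ counts the components of the sets $\{f=\ell\}$ that meet $U_\ell$.

The last two count the open and the closed connected regions of [Stargalla *et al.*, 2025], who point out that the definition in [Wang, 2022] gives $R^c$ while the algorithm there does not. Clearly $p\le R^c\le R\le R^o$.

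For each count, let $\kappa=\kappa(K)$ be the least number of pieces of a network with more than $K$ regions, and put
$$D=D(K)=K-\kappa(K).$$

**Theorem 2.1.** *Let $K\ge1$, and let $\lambda(K)$ be the level of $\mathrm{REG}_K$.*

1. *For all three counts, $\mathrm{REG}_K$ restricted to any fixed number of hidden layers is in NP.*
2. *For all three counts, $\lambda(K)\le2\lfloor (D+2)/4\rfloor+1$.*
3. *Let $K\ge6$. From a Boolean formula $\phi$ one can build in polynomial time a network $f$ with three inputs such that $R(f)\le K$ if and only if $\phi$ has exactly one satisfying assignment. For the count $R$, we have $\lambda(K)\ge2$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*
4. *For the count $R$, we have $\lambda(K)\ge2\lfloor (D-1)/4\rfloor+1$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*
5. *For all three counts, $\lambda(K)\ge\frac K2-\frac32\log_2K-3$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

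The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy [Yap, 1983]. The bounds in Parts 2 and 4 differ by at most 2, and they coincide when $D\equiv1\pmod4$. The size of $D$ is given by the next lemma.

**Lemma 2.2.** *For all three counts,*
$$\tfrac12\log_2K\le\kappa(K)\le\min(K+1,\ 2\log_2K+3),$$
*and $D(K)\le1$ for $K\le4$. For $R$ and $R^c$ we also have $D(5)\le1$.*

The factor $1/2$ in the level has a geometric reason. A single unknown piece can always be found in polynomial time, so every change of mind costs at least two pieces. Conversely, two pieces are enough to form a hidden pass through a ridge, and two more to form a hidden gate that closes it.

## 3 Algorithm of Certifying Linear Regions

The algorithm uses four polynomial-time operations. Below, $N$ and $B$ are integers of the form $2^{\mathrm{poly}(n)}$, specified in the appendix.

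- **Probe.** Given a rational point $x$, go through the layers and compute an affine function for each pre-activation. Declare a neuron active if the first nonzero entry of the vector (value at $x$, gradient) is positive. Return the affine function obtained at the output.
- **Restrict.** Replace $f$ by $f'=f\circ E$, where $E$ is the $M\times K$ matrix with $E_{ij}=N^{ij}$. This matrix comes from [Gabizon and Raz, 2008].
- **Count.** Given a list of at most $K$ pieces, find by linear programming the faces of the arrangement of hyperplanes $\{\ell=\ell'\}$ of listed pieces, as in [He *et al.*, 2020]. Evaluate $f$ at one point of each face, and assign the face to the listed pieces that attain this value. Read off the number of regions from the incidences between faces. If the list is incomplete, the answer may be wrong.
- **Extend.** The input is a network with $K$ inputs and a nonempty list of $k\le K$ of its pieces. For each ordering $\ell_1,\dots,\ell_k$ of the list, consider the polytope
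$$Q=\{x:\ \|x\|_\infty\le B,\quad \ell_{i+1}(x)-\ell_i(x)\ge1/B\text{ for }1\le i<k\}.$$
Give $x\in Q$ the label $i$ if $f(x)=\ell_i(x)$. Examine the vertices of $Q$. If two have different labels, bisect the segment between them, always keeping ends with different labels. As soon as an unlabelled point is found, return Probe at that point. If none is found for any ordering, return nothing.

**Lemma 3.1.**

1. *Probe returns a piece $\ell$ with $\ell(x)=f(x)$. Every piece is returned at some point of polynomial encoding length.*
2. *If $p(f)\le K$, then $f$ and $f'$ have the same values of $p$, $R$, $R^o$ and $R^c$.*
3. *Count is correct on the complete list of pieces.*
4. *Extend never returns a listed piece. If exactly one piece is missing from the list, Extend returns it.*

Part 1 is the certificate for distinct pieces from [Wang, 2022, Remark 3.3]. Part 4 is what halves the level.

Call a list $\mathcal L$ of pieces of $f'$ *admissible* if $\kappa\le|\mathcal L|\le K$ and Extend returns nothing. Its *score* is one of the two numbers
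$$\Big\lfloor\frac{|\mathcal L|-\kappa}2\Big\rfloor,\qquad\Big\lfloor\frac{|\mathcal L|-\kappa}2\Big\rfloor+1,\tag{3.1}$$
namely the odd one if Count returns more than $K$, and the even one otherwise. The algorithm answers yes if $p(f)>K$ or if the largest score of an admissible list is odd.

## 4 Construction of Hard Networks

### 4.1 Hidden Tents

We hide a feature at one of exponentially many places by iterating the tent map, as in [Telgarsky, 2015]. A related encoding of satisfiability in one real input appears in [Bournez *et al.*, 2026].

**Lemma 4.1.** *From a formula $\phi$ with $k$ variables one can build in polynomial time a network computing*
$$\tau_\phi(y)=\sum_{y_0}\max\big(0,\ 1-2^{k+2}|y-y_0|\big),\qquad y\in\mathbb R.$$
*The sum has one term for each satisfying assignment, and the $y_0$ are midpoints of distinct dyadic subintervals of $[0,1]$ of length $2^{-k}$.*

Each solution contributes its own pieces, so a function with few regions can only encode formulas with few solutions. For this reason we cannot reduce from the usual complete problems and quote the collapse theorem of [Kadin, 1988]. We prove a version for unique solutions instead. Say that $(\phi_1,\dots,\phi_m)$ has *type $j$* if $\phi_1,\dots,\phi_j$ have exactly one satisfying assignment each and the other formulas have none.

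**Lemma 4.2.** *Let $m\ge1$. Suppose that a polynomial-time map sends $m$-tuples of even type into a language $L$, and $m$-tuples of odd type into its complement. If $L\in\mathrm{BH}_m$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

### 4.2 Seven Regions Become Six

Let $K\ge6$. Put $(a_1,a_2,a_3)=(x_1,x_2,1-x_1-x_2)$ and
$$W(y)=1-2\tau_\phi(y),\qquad e(y)=-\sum_{i=1}^{K-6}\max(0,y-i).$$
The network for Part 3 of Theorem 2.1 computes
$$f(x_1,x_2,y)=\min\big(e(y),\ \text{the second smallest of }a_1,a_2,a_3,W(y)\big).\tag{4.1}$$
The second smallest entry is the minimum of the pairwise maxima, so (4.1) is indeed a network.

Take $K=6$ and an unsatisfiable $\phi$. The graph is a plateau with three V-shaped valleys, which has four pieces and seven regions. One hidden tent adds two regions but joins the six valley sides in pairs.

### 4.3 Passes and Gates

Given $(\phi_1,\dots,\phi_m)$, append an unsatisfiable formula if $m$ is odd. For $1\le i\le\lceil m/2\rceil$, define a ridge, passes and gates by
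$$\rho(s)=\min(s-1,6-s),\qquad W_i(y)=3-4\tau_{\phi_{2i-1}}(y-i),\qquad G_i(s)=-1+2\tau_{\phi_{2i}}(s-3),$$
and put
$$T(s,y)=\min\Big(\rho(s),\ \min_i\max\big(W_i(y),G_i(s)\big)\Big).$$

**Lemma 4.3.** *Suppose that the tuple has type $j$.*

1. *$T$ has no constant piece and at most $2+2j$ open regions. Each of them contains a point with $s<7$ and $T>1/2$.*
2. *If $j$ is odd, then $\{T<0\}$ and $\{T<0,\ s>0\}$ are connected.*
3. *If $j$ is even, then $\{T\le0\}$ has a relatively open and closed subset $\Omega$ with $\{s\ge6\}\subseteq\Omega\subseteq\{s\ge3\}$.*

It remains to turn this change of connectivity into a large change in the number of regions.

For Part 4 of Theorem 2.1, fix a network $g$ with $\kappa$ pieces and $R(g)>K$. Every continuous piecewise linear function on a Euclidean space is a maximum of minima of its pieces [Ovchinnikov, 2002]. In such an expression for $g$, replace each piece $\ell(x)=w\cdot x+b$ by $\hat\ell(x,s)=w\cdot x+bs$, and call the result $h(x,s)$. We use
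$$f(x,z,s,y)=\max\big(\min(h(x,s)+z,\,0),\ T(s,y)\big).\tag{4.2}$$
The regions of $g$ appear on one side of the ridge, and the cones over them all meet on the other side.

For Part 5, let $d=\lfloor\log_2K\rfloor+1$. Take inputs $v,s,y,a_1,b_1,\dots,a_d,b_d$, put $c_i=s/7-a_i-b_i$, and use
$$f=\max\Big(\min(v,0),\ T(s,y),\ \max_i\min(a_i,b_i),\ \max_ic_i\Big).\tag{4.3}$$

**Lemma 4.4.** *Suppose that the tuple has type $j$.*

1. *The function (4.2) has $R(f)\le\kappa+3+2j$ if $j$ is odd, and $R(f)>K$ if $j$ is even.*
2. *The function (4.3) has $R^o(f)\le3d+4+2j$ if $j$ is odd, and $R^c(f)>K$ if $j$ is even.*

## 5 Directions for Further Research

- The exact thresholds for $R^o$ and $R^c$ remain open. We prove membership in NP for $K\le4$ and $K\le5$ respectively. The proof of Part 5 rules it out for $K\ge21$, unless the polynomial hierarchy collapses.
- It would be interesting to close the gap of 2 between Parts 2 and 4, and to find the asymptotics of $\kappa(K)/\log K$.

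## Appendix A: Proofs of the Upper Bounds

We use two elementary facts.

First, the closures of the full-dimensional activation regions cover the input space, so at every point $f$ equals some piece. The pieces and the inequalities defining these regions have polynomial encoding length. The product of all denominators in the network is a common denominator for their coefficients.

Second, let $C$ be a connected set on which every piece either agrees with $\ell$ everywhere or differs from it everywhere. Then $\{f=\ell\}$ and its complement are both closed in $C$. Hence
$$f=\ell\text{ on all of }C\text{ or nowhere on }C.\tag{A.1}$$

**Proof of Lemma 2.2.** Suppose that $f$ has $k$ pieces. For fixed $\ell$, the hyperplanes $\{\ell'=\ell\}$ form at most $2^{k-1}$ open cells. By (A.1), every component of $U_\ell$ contains one of these cells. So $R^o\le k2^{k-1}\le4^k$, which gives the lower bound.

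A convex function with $K+1$ pieces has $K+1$ regions. The function $\max(0,\max_{i\le d}(1-|x_i|))$ has $2d+1$ pieces, and its zero set has $2^d$ full-dimensional components. Taking $d=\lfloor\log_2K\rfloor+1$ completes the upper bound.

One piece gives one region and two pieces give two regions. So $D(K)\le1$ for $K\le4$. Now suppose that there are three pieces. If their gradients are affinely independent, the closures of all cells of the arrangement $\{\ell=\ell'\}$ share a point, and $R=3$. Otherwise the hyperplanes are parallel and form at most four cells, so $R\le4$. Thus $\kappa(5)\ge4$ for $R$ and $R^c$. ∎

**Proof of Lemma 3.1.** (1) For small $\varepsilon>0$, each nonzero affine function computed by Probe has the declared sign near $x+(\varepsilon,\varepsilon^2,\dots,\varepsilon^M)$. By induction on the layers, $f$ agrees with the output $\ell$ near that point. So $\ell$ is a piece, and $\ell(x)=f(x)$ by continuity. Every full-dimensional activation region has an interior point of polynomial encoding length, and Probe returns its value there.

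(2) Let $\ell_1$ be a piece. Let the rows of an integer matrix $A$ be a basis of the span of the gradients of the differences $\ell-\ell_1$. There are $r<K$ rows, and we may assume $r\ge1$. By Gaussian elimination, we can arrange that the entries are at most $2^{\mathrm{poly}(n)}$ in absolute value and that the last nonzero entries of the rows lie in columns $i_1<\dots<i_r$.

As a polynomial in $N$, the $(\mu,j)$ entry of $AE$ has degree $i_\mu j$. Among permutations $\pi$ of $\{1,\dots,r\}$, the identity is the unique maximizer of $\sum_\mu i_\mu\pi(\mu)$. So the leftmost $r\times r$ minor is a nonzero integer polynomial in $N$. Its coefficients are at most $r!\,(M\max|A_{\mu i}|)^r\le2^{\mathrm{poly}(n)}$ in absolute value. Choose $N$ to exceed this last bound by more than 1. Then $N$ is not a root, and $AE$ is onto $\mathbb R^r$.

On each line parallel to $\ker A$, the function $f-\ell_1$ is continuous and takes finitely many values, so it is constant. Hence, for some $\bar f$,
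$$f=\ell_1+\bar f\circ A,\qquad f'=\ell_1\circ E+\bar f\circ AE.$$
Adding an affine function and composing with a linear surjection both preserve all four quantities.

(3) By (A.1), each set $\{f=\ell\}$ is a union of faces of the arrangement, and one evaluation per face determines which ones. The sets $U_\ell$ and $\overline{U_\ell}$ are then unions of faces too. These unions and their components are determined by the incidences between faces. The number of faces is bounded in terms of $K$.

(4) Choose $B$ so that all pieces, and hence $f$, are $B$-Lipschitz in the maximum norm. By the standard size bounds for linear inequalities, we may also require the following when $p(f)\le K+1$. Every open cell of the arrangement of all pieces contains a point of norm at most $B$ at which any two pieces differ by at least $1/B$.

Points of $Q$ with different labels are at distance at least $1/(2B^2)$, because each $f-\ell_i$ is $2B$-Lipschitz. So a bisection reaches an unlabelled point in $O(\log B)$ steps. By (1), Probe returns an unlisted piece at any unlabelled point.

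Suppose that $w$ is the only missing piece. We claim that the points of $Q$ with label $i$ form a convex set. If not, some segment in $Q$ has $f=\ell_i$ at both ends and $f\ne\ell_i$ throughout its interior. Near each end we have $0<|f-\ell_i|<1/B$. There $f$ differs from every listed piece, so $f=w$. By continuity, $w=\ell_i$ at both ends, and hence on the whole segment. This contradicts $w=f\ne\ell_i$ near the ends.

By the choice of $B$, some $Q$ contains an unlabelled point, taken from a cell where $f=w$. By convexity, the vertices of this $Q$ cannot all have the same label. So Extend finds an unlabelled point and returns $w$. ∎

**Proof of Theorem 2.1, Part 1.** By Lemma 3.1(2), $f$ has more than $K$ regions if and only if $p(f)>K$ or $f'$ has more than $K$ regions. The first condition is in NP by Lemma 3.1(1).

With $H$ hidden layers, $f'$ has at most $(n+1)^{KH}$ full-dimensional activation regions, since each layer cuts each region by at most $n$ hyperplanes in $\mathbb R^K$. They can be listed neuron by neuron with linear programming, which gives all pieces of $f'$. If there are more than $K$ pieces, the second condition holds. Otherwise Count decides it. So the second condition is in P. ∎

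**Proof of Theorem 2.1, Part 2.** Put $m=2\lfloor(D+2)/4\rfloor+1$. This is odd, it is positive because $D\ge-1$, and every score is at most $\lfloor D/2\rfloor+1\le m$.

For $1\le i\le m$, let $L_i$ consist of the networks that have $p(f)>K$ or an admissible list of score at least $i$. These languages are nested, and they are in NP by Lemma 3.1(1). There are three cases.

- If $p(f)>K$, the network lies in all $m$ languages, and it has more than $K$ regions.
- If $p(f)<\kappa$, it lies in none of them, and it has at most $K$ regions.
- Otherwise the complete list for $f'$ is admissible. By Lemma 3.1(4), every other admissible list has at most $p(f)-2$ members. By (3.1), the complete list therefore has the largest score. This score is the number of $L_i$ containing the network, and it is odd exactly when there are more than $K$ regions. ∎

## Appendix B: Proofs of the Lower Bounds

To count regions, we list finitely many open sets with dense union, on each of which the function is affine. Then $\overline{U_\ell}$ is the union of the closures of the listed sets with value $\ell$. If the listed sets are connected, every open region contains one of them.

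**Proof of Lemma 4.1.** Let $\Delta(y)=\max(0,1-|2y-1|)$, and let $\Delta^i$ be its $i$-th iterate. The function $\mu=\max(0,2\Delta^{k+1}-1)$ is the sum of the stated tents over all $2^k$ midpoints. For $1\le i\le k$, put
$$\beta_i(y)=\min\Big(1,\max\big(0,\ 2^{k+2}(\Delta^{i-1}(y)-\tfrac12)\big)\Big).$$
The map $\Delta^{i-1}$ sends each dyadic subinterval of $[0,1]$ of length $2^{1-i}$ affinely onto $[0,1]$. Where $\mu(y)>0$, the point $y$ is more than $2^{-k-2}$ away from every multiple of $2^{-k}$. So $\beta_i(y)\in\{0,1\}$ there, and it records which half of that subinterval contains $y$. Thus $\beta$ is constant on each tent and matches the tents bijectively with $\{0,1\}^k$.

Evaluate $\phi$ at $\beta(y)$, using $\min$, $\max$ and $t\mapsto1-t$ for the connectives. The result lies in $[0,1]$, and its minimum with $\mu(y)$ is $\tau_\phi(y)$. ∎

**Proof of Lemma 4.2.** We combine a hybrid argument with the minimax method used for hard-core distributions in [Impagliazzo, 1995].

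Let $L_1\supseteq\dots\supseteq L_m$ witness $L\in\mathrm{BH}_m$. For a tuple $X$, let $r(X)$ be the number of $L_i$ containing its image. If $X$ has type $j$, then $r(X)\equiv j+1\pmod 2$.

Fix a large length bound $n$. Let $S_0$ and $S_1$ be the sets of formulas of length at most $n$ with no solution and with exactly one solution, respectively. A *test* is a $0/1$-valued function
$$t(\phi)=\big[\,r(\phi_1,\dots,\phi_{j-1},\phi,\phi_{j+1},\dots,\phi_m)\ge j\,\big],$$
where $j$ and the other formulas, taken from $S_0\cup S_1$, are fixed. Each test has a nondeterministic circuit of polynomial size.

Take any distributions $\nu_0$ on $S_0$ and $\nu_1$ on $S_1$. Let $X_j$ have law $\nu_1^j\times\nu_0^{m-j}$, and put $q_j=\Pr[r(X_j)\ge j+1]$. Then $q_0=1$ and $q_m=0$, so $q_{j-1}-q_j\ge1/m$ for some $j$. By parity $r(X_j)\ne j$, and therefore
$$\Pr[r(X_{j-1})\ge j]-\Pr[r(X_j)\ge j]\ge1/m.$$
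The two laws differ only in coordinate $j$. By averaging over the other coordinates, some test has $\mathbb E_{\nu_0}t-\mathbb E_{\nu_1}t\ge1/m$.

By the minimax theorem, there is a distribution on tests with $\mathbb E[t(\phi)-t(\psi)]\ge1/m$ for every $(\phi,\psi)\in S_0\times S_1$. There are $2^{O(n)}$ such pairs. Hoeffding's inequality and a union bound give a list of $O(m^2n)$ tests such that every $\phi\in S_0$ passes more of them than every $\psi\in S_1$. Asking that at least a suitable number of tests be passed gives a polynomial-size nondeterministic circuit that accepts all of $S_0$ and rejects all of $S_1$.

By [Valiant and Vazirani, 1986], a randomized polynomial-time map keeps unsatisfiable formulas unsatisfiable, and sends each satisfiable formula of length $n$ to one with exactly one solution with probability $\Omega(1/n)$. Fix $O(n^2)$ random strings such that every satisfiable formula of length $n$ is isolated by at least one of them. A formula is then unsatisfiable if and only if the circuit above, for the appropriate length, accepts all its images. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

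**Proof of Theorem 2.1, Part 3.** The function $e$ is nonpositive, has $K-5$ pieces, and vanishes wherever $W<1$. With $\{i,j,k\}=\{1,2,3\}$, the following open sets have dense union.

- For each piece of $e$, the set where $y$ lies in its open interval and at least three of $a_1,a_2,a_3,W$ exceed $e$. Here $f=e$. The set is nonempty and connected, since at fixed $y$ we can move $a$ in a straight line to $(\frac13,\frac13,\frac13)$.
- The sets $A_{ij}=\{a_j<a_i<\min(e,W)\}$, where $f=a_i$. Each is homeomorphic to $\mathbb R\times(0,\infty)^2$.
- The sets $A'_i=\{W<a_i<\min(0,a_j,a_k)\}$, where $f=a_i$.
- For each side of each tent of $\tau_\phi$, the convex sets $Y_i=\{a_i<W<\min(0,a_j,a_k)\}$ with $y$ on that side. Here $f=W$.

Suppose that $\phi$ is unsatisfiable. Then the last two kinds of set do not occur. The closures of $A_{ij}$ and $A_{ik}$ are disjoint, since $a_1,a_2,a_3$ cannot all be nonpositive. So $R(f)=(K-5)+6=K+1$.

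Suppose that $\phi$ has one solution, with tent centred at $y_0$. Then each $A'_i$ is convex. The point with $y=y_0$ and $a_i=a_j=-1$ lies in the closures of $A_{ij}$ and $A'_i$. It also lies in the closures of $Y_i$ and $Y_j$, on each side of the tent. So each $a_i$ has one region, and so does each side of the tent. Hence $R(f)=(K-5)+3+2=K$.

Suppose that $\phi$ has at least two solutions. The sides of the tents give at least four distinct pieces. They differ from the pieces of $e$, which are nonnegative on $[0,1]$. So $R(f)\ge(K-5)+3+4>K$.

The last assertion follows from Lemma 4.2 with $m=1$. ∎

**Proof of Lemma 4.3.** If $\phi_{2i-1}$ is unsatisfiable, then $W_i=3>\rho$ and the index $i$ plays no role. Otherwise $W_i<3$ exactly on an open interval $I_i\subset(i,i+1)$, where it is V-shaped with minimum $-1$. We have $-1\le G_i\le1$, with $G_i=-1$ outside $(3,4)$, while $\rho\ge2$ on $(3,4)$. So $G_i(s)<\rho(s)$ exactly when $\rho(s)>-1$, that is, when $0<s<7$.

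(1) The following connected open sets have dense union.

- On each side of $s=7/2$, the set $\{\rho(s)<\min_iW_i(y)\}$, where $T=\rho$.
- For each half of each $I_i$, the set $\{G_i(s)<W_i(y)<\rho(s)\}$, where $T=W_i$. In the coordinates $(s,W_i(y))$, this is the area between the graphs of $G_i$ and $\rho$ over $(0,7)$.
- For each side of the tent of $G_i$, if there is one, the triangle $\{W_i(y)<G_i(s)\}$, where $T=G_i$.

There are $2+2j$ such sets. On each, $T$ is affine and nonconstant, and it exceeds $1/2$ at some point with $3<s<4$.

(2) We have
$$\{T<0\}=\{s<1\}\cup\{s>6\}\cup\bigcup_i\{W_i(y)<0,\ G_i(s)<0\}.$$
Each nonempty set in the last union is a strip in the $s$-direction if $\phi_{2i}$ is unsatisfiable, and a pair of opposite half-strips otherwise. Each half-strip meets one of the two half-planes. If $j=2i-1$, the $i$-th strip joins the half-planes. The same holds after intersecting with $\{s>0\}$.

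(3) The set $\{T\le0\}$ has the same description with weak inequalities. For even $j$, every strip is cut inside $3<s<4$. Let $\Omega$ be the union of $\{s\ge6\}$ and the right half-strips. It is closed, and so is its complement in $\{T\le0\}$. ∎

**Proof of Lemma 4.4(1).** The pieces of $h$ are the $\kappa$ functions $\hat\ell$. The interior $C_\ell$ of $\{h=\hat\ell\}$ is an open cone. For $s>0$, it contains $(x,s)$ exactly when $x/s\in U_\ell(g)$. Replacing $z$ by $v=h(x,s)+z$ is a homeomorphism of the input space. The following open sets have dense union.

- For each open region $V$ of $T$, the set $\{(s,y)\in V,\ \min(v,0)<T\}$, where $f=T$. It is connected, because $v$ can be decreased freely.
- The set $\{v>0,\ T<0\}$, where $f=0$.
- The sets $X_\ell=\{(x,s)\in C_\ell,\ T<v<0\}$, where $f=\hat\ell+z$.

Let $j$ be odd. The second set is connected by Lemma 4.3(2). From any point of $X_\ell$, move $v$ to $T/2$, and keep $v=T/2$ afterwards. If $s\ge1$, keep $x/s$ fixed and move $(s,y)$ within $\{T<0,\ s>0\}$ until $s<1$. Then move $y$ to $0$ and scale $(x,s)$ to the origin.

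This path stays in $X_\ell$ except possibly at its endpoint, and the endpoint does not depend on the starting point. So $\overline{X_\ell}$ is connected, and $R(f)\le(2+2j)+1+\kappa$.

Let $j$ be even. The part of $\overline{X_\ell}$ with $(s,y)\in\Omega$ is open and closed in $\overline{X_\ell}$. The map $x/s$ sends this part continuously into $\overline{U_\ell(g)}$. Its image contains $U_\ell(g)$, as we see by taking $s=7$ and $v=-1/2$. So $\overline{X_\ell}$ has at least as many components as $\overline{U_\ell(g)}$. Summing over $\ell$ gives $R(f)\ge R(g)>K$. ∎

**Proof of Lemma 4.4(2).** Let $j$ be odd, and put $F(v,s,y)=\max(\min(v,0),T)$. The function $F$ is affine on $\{v>0,\ T<0\}$, on $\{T<v<0\}$, and on the part of $\{\min(v,0)<T\}$ above each open region of $T$. These are at most $4+2j$ connected open sets with dense union. Each contains a point with $s/21<F$. For the first two, take $s=-7$ with $v=1$ or $v=-1/4$. For the others, use Lemma 4.3(1).

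Fix one such set $V$. Consider the points above $V$ at which all $c_i$ and all $\min(a_i,b_i)$ are less than $F$. They form the union of the $2^d$ sets
$$\{c_i<F\text{ and }u_i<F\text{ for all }i\},\qquad u_i\in\{a_i,b_i\}.$$
Each is homeomorphic to $V\times(0,\infty)^{2d}$. They have a common point, obtained by taking $a_i=b_i=c_i=s/21<F$. So their union is connected, and $f=F$ on it.

Next consider the set where $b_i>a_i$ and $a_i$ exceeds all other terms of the maximum in (4.3). Use $b_i-a_i$ as a coordinate in place of $b_i$. The set is then defined by $b_i-a_i>0$ and by $a_i$ exceeding a continuous function of the other coordinates. So it is connected. The same holds with $a_i$ and $b_i$ exchanged. In these coordinates, the set where $c_i$ is the strict maximum is defined by $a_i$ being less than a continuous function of the others, so it is connected too.

All these sets together have dense union. Hence $R^o(f)\le4+2j+3d$.

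Let $j$ be even. The part of $\{f\le0\}$ with $(s,y)\in\Omega$ is open and closed in $\{f\le0\}$. On it, $\min(a_i,b_i)\le0$ and $a_i+b_i\ge s/7>0$, so exactly one of $a_i,b_i$ is nonpositive. This splits the part into $2^d$ disjoint closed sets. Each contains a point with $s=7$, $v=1$ and $\{a_i,b_i\}=\{-1,3\}$ for all $i$, and $f=0$ near such a point. Hence $R^c(f)\ge2^d>K$. ∎

**Proof of Theorem 2.1, Parts 4 and 5.** For Part 4, take $m=2\lfloor(D-1)/4\rfloor$. An odd $j\le m$ is at most $m-1$, so
$$\kappa+3+2j\le\kappa+1+2m\le K.$$
For Part 5, take $m=\lfloor(K-3d-4)/2\rfloor$, so that $3d+4+2j\le K$ for all $j\le m$.

If $m\ge1$, then in each case Lemma 4.4 supplies the map required by Lemma 4.2. For Part 5 it does so for all three counts, since $R^c\le R\le R^o$. Hence $\lambda(K)\ge m+1$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. If $m\le0$, this inequality is trivial. In Part 5, finally,
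$$m+1\ge\frac{K-3d-3}{2}\ge\frac K2-\frac32\log_2K-3.\qquad∎$$

**Proof of Theorem 1.1.** For $K\le5$, Lemma 2.2 gives $D\le1$, so $\lambda(K)=1$ by Part 2 of Theorem 2.1. For $K\ge6$, Part 3 gives $\lambda(K)\ge2$. Parts 2 and 4 give
$$\frac{K-\kappa(K)}2-1\ \le\ \lambda(K)\ \le\ \frac{K-\kappa(K)}2+2,$$
and $\kappa(K)=\Theta(\log K)$ by Lemma 2.2.

Since $\kappa$ is nondecreasing, $D(K+1)\le D(K)+1$. Also $D(1)\le1$ and $D(K)\to\infty$. So $D$ takes every value $4q+1$ with $q\ge0$, and there Parts 2 and 4 give $\lambda(K)=2q+1$. The statement on fixed depth is Part 1. ∎
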